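# Tight additive bounds for position based scheduling of chains on a single machine

Claude

*Autonomous unpublished manuscript*

**Abstract** In position based scheduling, $n$ unit-time jobs with precedence constraints fill the positions $1,\dots,n$ of one machine, and every job–position pair has a weight. Horváth and Kis proved that the problem is strongly NP-hard for chains of length two, and strengthened its linear relaxation by parity inequalities. We ask by how many positions this relaxation can be wrong.

Suppose that each connected component of the precedence graph has at most $\ell$ jobs, and let $\Lambda=\log(2n/\ell)$. We round any fractional solution, in polynomial time, so that every job lies within $O(\ell\Lambda)$ of a position that it uses fractionally. If the weight of each job changes by at most one between neighboring positions, we find a schedule whose weight exceeds the linear programming bound by $O(n\ell\sqrt\Lambda)$. For chains of any even length $\ell$, both bounds are tight up to an absolute constant, for the relaxation and, unless P = NP, for all polynomial-time algorithms. Thus for chains of length two with such weights, the best achievable additive error has order $n\sqrt{\log n}$, and a gap of this order survives all parity inequalities.

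The main tool is a hardness theorem for three permutations of $m$ elements. It is NP-hard to distinguish prefix discrepancy at most 2 from maximum prefix discrepancy $\Omega(\log m)$ together with average prefix discrepancy $\Omega(\sqrt{\log m})$.

**Keywords** scheduling · integrality gap · hardness of approximation · discrepancy

## 1 Introduction

We study the problem $1\,|prec,p_j=1|\sum w_{j,\sigma_j}$ of Horváth and Kis (2020). Its input is a set $\mathcal J$ of $n$ unit-time jobs, a precedence relation $\prec$, and a rational weight $w_{j,k}$ for each job $j$ and position $k\in[n]=\{1,\dots,n\}$. A *schedule* is a bijection $\sigma:\mathcal J\to[n]$ with $\sigma_j<\sigma_{j'}$ whenever $j\prec j'$. We seek a schedule minimizing $\sum_jw_{j,\sigma_j}$.

Without precedence constraints this is the assignment problem, whose linear relaxation is exact. Horváth and Kis showed that chains of two jobs already make the problem strongly NP-hard. They also found facets that the relaxation misses, which express that the number of chains started but unfinished after position $t$ has the parity of $t$.

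A parity condition concerns an error of a single position. This suggests a question: *does the relaxation become correct if every job may be moved by a few positions?* In terms of the objective function, call the weights *Lipschitz* if $|w_{j,k+1}-w_{j,k}|\le1$ for all $j$ and $k<n$. Earliness and tardiness are examples. If a bounded shift of every job were enough, the additive integrality gap for Lipschitz weights would be $O(n)$.

We show that a bounded shift is not enough, and we determine the shift needed. For chains of length two, the worst case has order $\log n$ for the largest shift and $\sqrt{\log n}$ for the average shift. Unless P = NP, no polynomial-time method improves on these orders.

Throughout, $\ell\le n$ bounds the number of jobs in a connected component of the precedence graph, and $\Lambda=\log(2n/\ell)$. Logarithms are binary, and all implicit constants are absolute.

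Section 2 discusses earlier work, and Section 3 gives the relaxation. In Section 4 we obtain maximum shift $O(\ell\Lambda)$ and, for Lipschitz weights, additive error $O(n\ell\sqrt\Lambda)$ (Theorem 1). In Section 5 we prove the hardness result for three permutations (Theorem 2). In Section 6 we deduce matching integrality gaps and NP-hardness for chains of any even length (Theorem 3). We also show that, for length two, the gaps survive the parity inequalities (Theorem 4).

## 2 Literature Review

Leung and Young (1990) prove NP-hardness of total tardiness for chains of unit-time jobs, which is a case of Lipschitz weights. Horváth and Kis (2020) treat general weights. Their reduction penalizes every deviation from a few designated positions, so it does not address solutions that may miss these positions slightly.

Our methods come from the discrepancy of permutations; see Bansal and Nikolov (2026) for an exposition. Bohus (1990) colors any fixed number of permutations of $m$ elements with discrepancy $O(\log m)$ in polynomial time. Our rounding follows his scheme of phases, as does the flow-time rounding of Bansal and Kulkarni (2015). It starts from the known integrality of time-indexed precedence constraints without capacities (see Möhring et al., 2001).

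Newman and Nikolov (2011) construct three permutations with discrepancy $\Omega(\log m)$, disproving a conjecture of Beck. Franks (2018) simplifies their proof and obtains root-mean-squared discrepancy $\Omega(\sqrt{\log m})$ for six permutations. Our Lemma 2 uses the cyclic construction of Newman and Nikolov and the martingale of Franks. We make the blocks slightly unequal, so that the bound also applies to biased colorings, and we bound the mean absolute error.

Eisenbrand et al. (2011) relate three permutations to the additive gap of bin packing. The closest work to our lower bounds is that of Bansal et al. (2014). They derive an integrality gap for broadcast scheduling from three permutations, and they prove a hardness result for permutation discrepancy in which the gap grows with the number of permutations. Chains of length two can encode only a few permutations in our construction, so we need an unbounded gap with a fixed number of them. We know of no published result of this kind. Like Charikar et al. (2011), who treat general set systems, we reduce from a set splitting problem of Guruswami (2004).

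## 3 Problem formulation

Let $x_{j,k}$ indicate that job $j$ takes position $k$. Write $n_j^-$ and $n_j^+$ for the numbers of predecessors and successors of $j$. The relaxation $R$ of the formulation of Horváth and Kis consists of all $x\ge0$ with

$$\sum_{k=1}^nx_{j,k}=1\quad(j\in\mathcal J),\qquad\sum_{j\in\mathcal J}x_{j,k}=1\quad(k\in[n]),\tag{1}$$

$$\sum_{k=1}^{t+1}x_{j',k}\le\sum_{k=1}^{t}x_{j,k}\quad(j\prec j',\ t\in[n-1]),\tag{2}$$

$$x_{j,k}=0\quad(k\le n_j^-\text{ or }k>n-n_j^+).\tag{3}$$

We write $w\cdot x=\sum_{j,k}w_{j,k}x_{j,k}$.

Suppose that each job $j$ has a nonempty *list* $L_j\subseteq[n]$. Its *displacement* in a schedule $\sigma$ is $\operatorname{dist}(\sigma_j,L_j)$. The lists are *feasible* if some schedule has no displacement. They are *fractionally feasible* if some $x\in R$ has $x_{j,k}=0$ whenever $k\notin L_j$. Total displacement is the objective function for the Lipschitz weights $w_{j,k}=\operatorname{dist}(k,L_j)$.

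For a function $g$ on a finite set, $\|g\|_\infty$ is the maximum of $|g|$ and $\|g\|_1$ is the **average** of $|g|$. The letter $p$ in a norm always stands for $1$ or $\infty$. The *excess* of a map $f:\mathcal J\to[n]$ is
$$e_f(t)=|\{j:f(j)\le t\}|-t\qquad(t\in[n]).$$

**Lemma 1** *Every bijection $\sigma:\mathcal J\to[n]$ satisfies $\|\sigma-f\|_p\ge\|e_f\|_p$. Equality holds if $\sigma$ sorts the jobs by nondecreasing $f$.*

*Proof* Let $F_t=\{j:f(j)\le t\}$ and $S_t=\{j:\sigma_j\le t\}$. Then
$$\sum_j|\sigma_j-f(j)|=\sum_t|F_t\triangle S_t|\ge\sum_t|e_f(t)|.$$
If $D=\|\sigma-f\|_\infty$, then $S_{t-D}\subseteq F_t\subseteq S_{t+D}$, so $|e_f(t)|\le D$.

If $\sigma$ sorts by $f$, one of $F_t,S_t$ contains the other, which gives equality for $p=1$. A job with $f(j)=t$ then satisfies $e_f(t-1)\le\sigma_j-t\le e_f(t)$, where $e_f(0)=0$. This gives equality for $p=\infty$. □

## 4 Problem $1\,|prec,p_j=1|\sum w_{j,\sigma_j}$: rounding

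**Theorem 1** *Suppose that every component of the precedence graph has at most $\ell$ jobs. Given a rational $x\in R$ and weights $w$, one can compute in polynomial time:*

a) *a map $f:\mathcal J\to[n]$ and a schedule $\sigma$ such that $\sum_jw_{j,f(j)}\le w\cdot x$ and, for every job $j$,*
$$x_{j,f(j)}>0\quad\text{and}\quad|\sigma_j-f(j)|\le20\,\ell\Lambda;$$

b) *if $w$ is Lipschitz, a schedule of weight at most $w\cdot x+8n\ell\lceil\sqrt\Lambda\,\rceil$.*

*Proof* A *placement* of a component $K$ is a map $P:K\to[n]$ with $P(j)<P(j')$ whenever $j\prec j'$. For $\theta\in(0,1]$ let
$$P_\theta(j)=\min\Big\{t:\sum_{k\le t}x_{j,k}\ge\theta\Big\}\qquad(j\in K).$$
This is a placement by (2) and (3). For uniform $\theta$, we have $P_\theta(j)=k$ with probability $x_{j,k}$. At most $n|K|$ placements of $K$ arise, and we keep only these. Let $y_P$ be the probability of $P$.

We modify $y$ in phases, keeping it a probability distribution on the placements of each component. Define
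$$w(y)=\sum_Py_P\sum_jw_{j,P(j)},\qquad e_y(t)=\sum_Py_P\,|\{j:P(j)\le t\}|-t,$$
where $j$ runs over the component of $P$. For a parameter $\lambda\ge0$ put
$$\Psi(y)=w(y)+\lambda\sum_{t=1}^ne_y(t)^2.$$
Initially $e_y=0$ and $\Psi(y)=w\cdot x$.

**Proposition 1** *Suppose that $y$ has $N>0$ fractional coordinates, and let $\varepsilon_N=\min\{4\ell,8n/N\}$. By solving one linear program we obtain $y'$ with fewer than $3N/4$ fractional coordinates such that*
$$\|e_{y'}-e_y\|_\infty\le\varepsilon_N,\qquad\Psi(y')\le\Psi(y)+\lambda n\varepsilon_N^2.$$

*Proof* Let $F$ be the set of fractional coordinates. They belong to at most $N/2$ components, which together contain $M\le\min\{n,\ell N/2\}$ jobs. The function
$$\mu_y(t)=\sum_{P\in F}y_P\,|\{j:P(j)\le t\}|$$
is nondecreasing, with $\mu_y(0)=0$ and $\mu_y(n)=M$. Put $b=\lceil N/8\rceil$. For $i\in[b-1]$, let $t_i$ be the first $t$ with $\mu_y(t)\ge iM/b$. Set $t_0=0$ and $t_b=n+1$.

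Let $Y$ be the polytope of all $y'\ge0$ that agree with $y$ outside $F$, sum to one on each component, and satisfy
$$\mu_{y'}(t)=\mu_y(t)\qquad(t\in\{t_i-1,t_i\},\ i\in[b-1]).$$
The coordinates in $F$ are subject to at most $N/2+2(b-1)<3N/4$ equations. Hence a vertex of $Y$ has fewer than $3N/4$ positive coordinates in $F$.

Let $y'\in Y$. On each nonempty interval $[t_i,t_{i+1}-1]$, the nondecreasing functions $\mu_y$ and $\mu_{y'}$ agree at both ends, and $\mu_y$ grows by at most $M/b$. Therefore $\|e_{y'}-e_y\|_\infty\le M/b\le\varepsilon_N$.

Choose a vertex $y'$ minimizing the affine function $w(y')+2\lambda\sum_te_y(t)e_{y'}(t)$. Since $y\in Y$,
$$\Psi(y')-\Psi(y)\le\lambda\sum_t(e_{y'}(t)-e_y(t))^2\le\lambda n\varepsilon_N^2.\qquad\square$$

After $O(\log n)$ phases $y$ is integral. Each phase multiplies the common denominator by a subdeterminant of polynomial encoding length, so the procedure is polynomial.

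Consider the phases with $N>2n/\ell$ in reverse order. Their values $\varepsilon_N$ are at most $4\ell,\ 4\ell(3/4),\ 4\ell(3/4)^2,\dots$. Since always $N\ge2$, there are at most $1+3\log(n/\ell)$ other phases. Summing over all phases gives
$$\sum\varepsilon_N\le20\,\ell\Lambda,\qquad\sum\varepsilon_N^2\le64\,\ell^2\Lambda.$$

The final placements form a map $f$ with $x_{j,f(j)}>0$, and $f(j)<f(j')$ whenever $j\prec j'$. Sorting by $f$ thus gives a schedule $\sigma$. For $\lambda=0$, statement a) follows from Lemma 1.

For b), use Lemma 1 and the inequality $|e|\le\lambda e^2+1/(4\lambda)$:
$$\sum_jw_{j,\sigma_j}\le\sum_jw_{j,f(j)}+\sum_t|e_f(t)|\le w\cdot x+64\lambda n\ell^2\Lambda+\frac n{4\lambda}.$$
Now take $\lambda=1/(16\ell\lceil\sqrt\Lambda\,\rceil)$. □

## 5 Three permutations

### 5.1 Problem formulation

Let $\pi_0,\pi_1,\pi_2$ be orderings of a set $U$ of $m$ elements. For a *coloring* $\chi:U\to\{-1,1\}$, let $s_i(t)$ be the sum of the colors of the first $t$ elements of $\pi_i$, for $t\in[m]$. Put
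$$\operatorname{disc}_p(\chi)=\max_i\|s_i\|_p,\qquad\varphi_\infty(m)=\log m,\qquad\varphi_1(m)=\sqrt{\log m}.$$
If $4\mid m$, each ordering splits into $m/4$ consecutive *quadruples*. A coloring is *perfect* if every quadruple has sum zero. In that case $\operatorname{disc}_\infty(\chi)\le2$.

We also use the seminorm $\operatorname{osc}_p(g)=\min_{a\in\mathbb R}\|g-a\|_p$. Restricting $g$ to at least a $1/k$ fraction of its domain multiplies $\|g\|_p$ and $\operatorname{osc}_p(g)$ by at most $k$.

The next lemma gives three orderings along which a coloring cannot have a nearly uniform density, unless one color strongly predominates. Its proof is in the appendix.

**Lemma 2** *For every sufficiently large $N$ one can construct, in time polynomial in $N$, three orderings $\tau_0,\tau_1,\tau_2$ of an $N$-element set with the following property. For every coloring, with prefix sums $s_0,s_1,s_2$, every $\beta\in[-\frac34,\frac34]$ and both values of $p$,*
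$$\max_i\ \operatorname{osc}_p\big(t\mapsto s_i(t)-\beta t\big)=\Omega(\varphi_p(N)).$$

### 5.2 Hardness

**Theorem 2** *There is a constant $c>0$ such that, given three orderings of $m$ elements with $4\mid m$, it is NP-hard to distinguish the following cases:*

i) *there is a perfect coloring;*

ii) *every coloring $\chi$ has $\operatorname{disc}_\infty(\chi)\ge c\log m$ and $\operatorname{disc}_1(\chi)\ge c\sqrt{\log m}$.*

*Sketch of the proof* We represent a Boolean variable by several long sequences. A doubling relation forces their prefix sums to be nearly linear, with some slope $\pm\beta$. Lemma 2 then forces $|\beta|>3/4$. The sign of $\beta$ is therefore a truth value that small errors in the prefix sums cannot blur.

*Proof* An instance of (3,2-2) Set Splitting consists of $q$ variables and a family of four-element sets of variables, with each variable in at most three sets. An assignment $\xi$ of signs to the variables satisfies a set $S$ if $\sum_{v\in S}\xi_v=0$. We use the following result of Spielman and Zhang (2022, Lemma 3.2), based on Guruswami (2004):

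> For some constant $\gamma>0$ it is NP-hard to distinguish satisfiable instances from those in which every assignment violates at least a $\gamma$ fraction of the sets.

We may assume that every variable occurs, so there are at least $q/4$ sets. By taking disjoint copies we may assume that $q$ is large. Let $N=4q$.

For each variable $v$ create thirteen sequences $A^v_0,\dots,A^v_{12}$ and a set $T^v$, each consisting of $N$ new elements. Equip $T^v$ with the orderings of Lemma 2. We write $A_i^v[t]$ for the $t$-th element of $A_i^v$, and omit $v$ when it is fixed. For sequences $A,B$ of length $N$, let
$$\operatorname{zip}(A,B)=(A[1],B[1],\dots,A[N],B[N]).$$

We form the following sequences, called *rows*, and assign each to one of the three orderings. Indices of $\pi$ and $\tau$ are taken modulo 3.

- *Copy rows.* For each $v$ and $0\le i\le11$, the row $\operatorname{zip}(A_i,A_{i+1})$ goes to $\pi_i$.
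- *Doubling rows.* For each $v$ and $b\in\{0,1\}$, the row formed by the quadruples
$$A_6[bN/2+t],\quad A_{12}[bN/2+t],\quad A_{3+6b}[2t-1],\quad A_{3+6b}[2t]\qquad(t=1,\dots,N/2)$$
goes to $\pi_1$.
- *Test rows.* For each $v$ and $i\in\{0,2,4\}$, the row $\operatorname{zip}(A_i,\,T\text{ ordered by }\tau_{i+1})$ goes to $\pi_{i+1}$.
- *Set rows.* Cut each $A_8^v$ into four consecutive quarters, and give a different quarter to each set containing $v$. For each set $S$, form a row of $N/4$ quadruples, the $t$-th of which contains the $t$-th elements of the four quarters given to $S$. This row goes to $\pi_0$.

The copy rows use $A_i$ only in $\pi_{i-1}$ and $\pi_i$. The other rows use it only in $\pi_{i+1}$, and use each of its elements at most once. The set $T$ is used once in each ordering. So no element occurs twice among the rows of one ordering.

Finally, give every element $u$ a new twin $u'$. The ordering $\pi_i$ lists its rows, then the same rows with all elements replaced by their twins, and then the pairs $u,u'$ not yet listed. There are $m=28Nq=7N^2$ elements. Every row has length $N$ or $2N$, a multiple of four.

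Suppose that $\xi$ satisfies all sets. Color $A_i^v$ by $(-1)^i\xi_v$ and $T^v$ by $-\xi_v$, and give twins opposite colors. This coloring is perfect.

Now suppose that every assignment violates at least a $\gamma$ fraction of the sets. Fix a coloring $\chi$ and a value of $p$. The *error* of a row of $\pi_i$ is the $p$-norm of $s_i$ restricted to the places occupied by that row. Let $\Delta_v$ be one plus the total error of the rows containing elements of $v$. Then
$$\sum_v\Delta_v=O\big(q\,(1+\operatorname{disc}_p(\chi))\big).\tag{4}$$
Indeed, each row counts for at most four variables. For $p=\infty$ it suffices to note that there are $O(q)$ rows. For $p=1$ the errors sum to at most $(3m/N)\operatorname{disc}_1(\chi)$.

Let $a_i^v(t)$ be the sum of the colors of the first $t$ elements of $A_i^v$. For a fixed variable $v$, write $g\approx g'$ if $\operatorname{osc}_p(g-g')=O(\Delta_v)$.

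**Proposition 2** *For each $v$ there is a number $\beta_v$ with $|\beta_v|\le1+O(\Delta_v/N)$ such that $a_i^v(t)\approx(-1)^i\beta_vt$ for $0\le i\le12$.*

*Proof* Up to an additive constant, $a_i(t)+a_{i+1}(t)$ is the value of $s_i$ at the $2t$-th place of a copy row. Hence $a_i\approx(-1)^ig$, where $g=a_0$. The doubling rows likewise give
$$a_6(bN/2+t)+a_{12}(bN/2+t)+a_{3+6b}(2t)\approx0\qquad\text{on }[N/2].$$
So there are constants $c_0,c_1$ and a function $\eta$ on $[N]$, with $\|\eta\|_p=O(\Delta_v)$, such that
$$g(bN/2+t)=\tfrac12g(2t)+c_b+\eta(bN/2+t)\qquad(b\in\{0,1\},\ t\in[N/2]).\tag{5}$$

Let $\beta=2(c_1-c_0)/N$. Subtract the two cases of (5) and average over $t$. Since $|g(N/2+t)-g(t)|\le N/2$, we get $|\beta|\le1+4\|\eta\|_1/N$.

For $G(t)=g(t)-\beta t-2c_0$, equation (5) becomes
$$G(bN/2+t)=\tfrac12G(2t)+\eta(bN/2+t).$$
Consecutive values of $G$ differ by at most $1+|\beta|$. Thus the restriction of $G$ to even arguments has norm at most $\|G\|_p+1+|\beta|$, and
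$$\|G\|_p\le\tfrac12\big(\|G\|_p+1+|\beta|\big)+\|\eta\|_p.$$
This gives $\|G\|_p=O(\Delta_v)$, so we can take $\beta_v=\beta$. □

For a sufficiently small absolute constant $c'>0$, call $v$ *good* if $\Delta_v<c'\varphi_p(N)$.

**Proposition 3** *A good variable has $3/4<|\beta_v|\le5/4$. If all four variables of a set are good, exactly two of them have $\beta_v>0$.*

*Proof* By the test rows and Proposition 2, the prefix sums of $T^v$ in each of $\tau_0,\tau_1,\tau_2$ are $\approx-\beta_vt$. If $|\beta_v|\le3/4$, Lemma 2 gives $\Delta_v=\Omega(\varphi_p(N))$, so $v$ is not good. The upper bound follows from Proposition 2, as $N$ is large.

Let $S$ consist of good variables. On the quarter of $A_8^v$ given to $S$, the prefix sums are $\approx\beta_vt$. The set row of $S$ therefore yields
$$\operatorname{osc}_p\Big(t\mapsto t\sum_{v\in S}\beta_v\Big)=O(\log N)\qquad\text{on }[N/4].$$
Hence $|\sum_{v\in S}\beta_v|=O((\log N)/N)<1$. If three of the slopes had the same sign, this absolute value would exceed $9/4-5/4=1$. □

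Assign to each good variable the sign of $\beta_v$, and assign the other variables arbitrarily. At least $\gamma q/4$ sets are violated, and each contains a variable that is not good. So at least $\gamma q/12$ variables have $\Delta_v\ge c'\varphi_p(N)$. By (4), and since $m=7N^2$ is large, $\operatorname{disc}_p(\chi)=\Omega(\varphi_p(m))$. This holds for both values of $p$, which proves Theorem 2. □

*Remark 1* A coloring has $\operatorname{disc}_\infty\le1$ exactly when the elements in places $2t-1$ and $2t$ of each ordering have opposite colors, for all $t$. Its existence is a bipartiteness test, which always succeeds for two orderings. So, unless P = NP, neither the value 2 nor the number of orderings can be lowered. By Bohus (1990), the order $\log m$ cannot be raised.

## 6 Problem $1\,|chains,p_j=1|\sum w_{j,\sigma_j}$: lower bounds

Call an instance with lists *$c$-far* if every schedule has maximum displacement at least $c\,\ell\Lambda$ and total displacement at least $c\,n\ell\sqrt\Lambda$.

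**Theorem 3** *There are absolute constants $c>0$ and $m_0$ such that the following hold for every even $\ell\ge2$, on instances consisting of chains of exactly $\ell$ jobs.*

a) *For every $m\ge m_0$ divisible by four, there is a fractionally feasible $c$-far instance with $n=7\ell m/4$ jobs.*

b) *It is NP-hard to distinguish feasible instances from $c$-far instances.*

### 6.1 From permutations to chains

Take three orderings of a set $U$ of $m$ elements, with $4\mid m$. In this section $\pi_3$ denotes a second copy of $\pi_2$. Put $r=\ell/2$, $h=rm/2$ and $n=7h$. Divide the positions into seven consecutive blocks of length $h$:
$$Z_0,\ Y_1,\ Z_1,\ Y_2,\ Z_2,\ Y_3,\ Z_3.$$
Divide each $Z_i$ into $m/4$ consecutive *cells* of $2r$ positions. If $u$ lies in the $k$-th quadruple of $\pi_i$, let $C_i(u)$ be the $k$-th cell of $Z_i$.

For each $u\in U$ create a chain of $r$ *head* jobs followed by $r$ *tail* jobs. The heads have the list $C_0(u)\cup C_2(u)$, and the tails have the list $C_1(u)\cup C_3(u)$. For each $Y_i$ create $m/4$ further chains of length $2r$. Their jobs receive the positions of $Y_i$, in order, as one-element lists. There are $n$ jobs in total.

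**Lemma 3** *These lists are fractionally feasible, and they are feasible if a perfect coloring exists. If the vector of displacements of some schedule has $p$-norm $D$, then some coloring $\chi$ has $\operatorname{disc}_p(\chi)=O(1+D/r)$.*

*Proof* The chain of $u$ has four natural placements. Choose either the cells $C_0(u),C_1(u)$ or the cells $C_2(u),C_3(u)$, and use either the first halves or the second halves of both. Give each placement probability $1/4$, and put the further chains at their listed positions. Each cell belongs to four elements, so (1) holds. Constraints (2) and (3) hold for every placement. This proves fractional feasibility.

Given a perfect coloring, send the chains of color $1$ to $Z_0,Z_1$ and the other chains of $U$ to $Z_2,Z_3$. Every cell receives two groups of $r$ jobs, so the lists are feasible.

Now let $\sigma$ be a schedule, and let $f(j)$ be a point of $L_j$ nearest to $\sigma_j$. By Lemma 1, $e=e_f$ satisfies $\|e\|_p\le D$. Each position of $Y_i$ is the image of exactly one job. Hence $e$ has a constant value $E_i$ on $Y_i$, and $|E_i|\le7D$.

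Let $a_u$ count the heads of $u$ that $f$ maps to $Z_0$, and let $b_u$ count the tails of $u$ that it maps to $Z_1$. Then $\sum_ua_u=h+E_1$ and $\sum_ub_u=h+E_2-E_1$, so
$$\sum_u(a_u-b_u)=2E_1-E_2\le21D.\tag{6}$$

Set $\chi(u)=1$ if $\sigma$ puts all heads of $u$ at positions at most $n/2$, and $\chi(u)=-1$ otherwise. Put $X_u=r(1+\chi(u))/2$. Note that $n/2$ is the middle of $Y_2$.

If $\chi(u)=1$, then $r-a_u$ heads are displaced by at least $h/2$. If $\chi(u)=-1$, precedence puts all tails after $n/2$, so $b_u$ tails are displaced by at least $h/2$. The total displacement is at most $7hD$, and therefore
$$\sum_u\big((X_u-a_u)^++(b_u-X_u)^+\big)\le14D.$$
Together with (6) and the identity $|z|=2z^+-z$, this gives
$$\sum_u\big(|a_u-X_u|+|b_u-X_u|\big)\le49D.\tag{7}$$

The numbers of jobs of $u$ mapped to $Z_0,Z_1,Z_2$ are $a_u$, $b_u$, $r-a_u$, respectively. The sum of $X_u$ over the first $4k$ elements of $\pi_i$ is $2rk+\frac r2s_i(4k)$. By (7), for $i\in\{0,1,2\}$ the value of $e$ at the end of the $k$-th cell of $Z_i$ is thus
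$$\pm\tfrac r2\,s_i(4k)+O(D).$$
Within a cell $e$ varies by $O(r)$, and within a quadruple $s_i$ varies by at most three. Taking norms gives
$$\tfrac r2\|s_i\|_p\le\big\|e|_{Z_i}\big\|_p+O(D+r)=O(D+r).\qquad\square$$

*Proof (Theorem 3)* The constructed instance has $\Lambda=\log(7m/2)$. Suppose that $m$ is large and that every coloring has $\operatorname{disc}_p=\Omega(\varphi_p(m))$ for both values of $p$. Lemma 3 then gives $D=\Omega(\ell\varphi_p(m))$ for every schedule. So the instance is $c$-far for an absolute constant $c$.

For a), use the orderings of Lemma 2, with $N=m$ and $\beta=0$. For b), use the orderings produced in the proof of Theorem 2. □

Taking the distances to the lists as weights, we obtain the following.

**Corollary 1** *Consider Lipschitz weights and chains of a fixed even length $\ell$. Additive error $O(n\ell\sqrt\Lambda)$ is achievable in polynomial time. Additive error less than $c\,n\ell\sqrt\Lambda$ is not, unless P = NP. In particular, for $1\,|2\text{-}chains,p_j=1|\sum w_{j,\sigma_j}$ with Lipschitz weights the threshold has order $n\sqrt{\log n}$.*

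### 6.2 Parity inequalities

Let all chains have length two. For a chain $i$ with jobs $j\prec j'$, put $z_{i,t}=\sum_{k\le t}(x_{j,k}-x_{j',k})$. This number lies in $[0,1]$ for $x\in R$. The parity inequalities of Horváth and Kis are
$$\sum_{i\in S}(1-z_{i,t})+\sum_{i\notin S}z_{i,t}\ge1,\tag{8}$$
where $t\in[n-1]$ and $S$ is a set of chains with $|S|+t$ odd.

**Theorem 4** *For some $c>0$ there are arbitrarily large $c$-far instances with chains of length two for which a point of $R$ supported on the lists satisfies all inequalities (8). Hence the worst-case additive gap for Lipschitz weights still has order $n\sqrt{\log n}$ after (8) is added.*

*Proof* Take an instance of Theorem 3 a) with $\ell=2$, and shift its lists and its fractional solution by two positions. Add two chains, and let $n'=n+4$. The four new jobs have the list $\{1,2,n'-1,n'\}$. With probability $1/2$ place the new chains at $(1,n'-1)$ and $(2,n')$. With probability $1/2$ place them at $(1,2)$ and $(n'-1,n')$. This gives a point of $R$ supported on the lists.

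For $2\le t\le n'-2$, both new chains have $z_{i,t}=1/2$. Together they contribute one to the left side of (8), whatever $S$ is. For $t\in\{1,n'-1\}$, the vector $(z_{i,t})_i$ is a unit vector and $|S|$ is even, so (8) holds again.

Deleting the new jobs from a schedule gives a schedule of the original instance, and changes each remaining displacement by at most two. So for large $n$ the new instance is $c$-far with a smaller constant $c$. □

## 7 Conclusions, final remarks and future work

We determined, up to constant factors, how far jobs must move to turn a fractional solution into a schedule, in terms of $n$ and the component size. For Lipschitz weights and chains of a fixed even length, the basic relaxation already has the best order of worst-case additive error available in polynomial time, unless P = NP.

Our lower bounds are asymptotic and their constants are small. They do not conflict with the large speedups that Horváth and Kis obtained from parity inequalities on instances with up to 150 jobs.

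In our hard instances a job may have two distant preferred intervals. We do not know whether the factor $\sqrt{\log n}$ is needed when the Lipschitz weights are also convex in the position, as they are for earliness and tardiness.

## 8 Appendix

### 8.1 Proof of Lemma 2

Choose $d$ with $3\le N/3^d<9$. We build a complete ternary tree of depth $d$ whose root is the ground set. A node $B$ of size $s$ is partitioned into children $B_0,B_1,B_2$ of sizes
$$k,\quad k+1,\quad s-2k-1,\qquad\text{where }k=\lfloor(s-1)/3\rfloor.$$
Each size is within one of $s/3$. By induction, sizes at depth $h$ are within $3/2$ of $N/3^h$. Thus all nodes are nonempty and leaves have at most ten elements.

The ordering $\tau_i$ lists the children of every node in the order $B_i,B_{i+1},B_{i+2}$, with indices modulo 3. The order inside a leaf is arbitrary.

Fix a coloring $\chi$ and $\beta\in[-\frac34,\frac34]$. For a set $X$ put $\epsilon(X)=\sum_{u\in X}(\chi(u)-\beta)$. Let $P_i(B)$ be the set of elements preceding the node $B$ in $\tau_i$, and define
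$$\Phi(B)=\sum_{i=0}^2\epsilon(P_i(B))+\tfrac32\,\epsilon(B).$$
The child $B_a$ is preceded by $B_{a-1}$ in two orderings and by $B_{a+1}$ in one. Hence
$$\Phi(B_a)-\Phi(B)=\tfrac12\big(\epsilon(B_{a-1})-\epsilon(B_{a+1})\big).\tag{9}$$

These three increments sum to zero. Since $|B_1|=|B_0|+1$, the number $\epsilon(B_1)-\epsilon(B_0)$ is an odd integer minus $\beta$, so its absolute value is at least $1/4$. One increment therefore has absolute value at least $1/8$. It follows that the largest increment is at least $1/16$ and the smallest is at most $-1/16$.

We claim that $\Phi$, as a function on the leaves, satisfies
$$\operatorname{osc}_\infty(\Phi)\ge d/16,\qquad\operatorname{osc}_1(\Phi)=\Omega(\sqrt d).\tag{10}$$
For the first bound, descend from the root once along the largest increments and once along the smallest. The values at the two leaves differ by at least $d/8$.

For the second bound, let $\Phi_0,\dots,\Phi_d$ be the values along a uniformly random path from the root to a leaf. Let $\zeta_1,\dots,\zeta_d$ be independent and uniform on $\{-\frac1{16},0,\frac1{16}\}$. The functions
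$$\psi_h(y)=\mathbb E\,|y+\zeta_{h+1}+\dots+\zeta_d|\qquad(0\le h\le d)$$
are even and convex. At every node, the increments (9) majorize $(\frac1{16},0,-\frac1{16})$. By Karamata's inequality, for every real $a$ and $h\in[d]$,
$$\mathbb E\,\psi_h(\Phi_h-a)\ge\mathbb E\,\psi_{h-1}(\Phi_{h-1}-a).$$
Consequently $\mathbb E|\Phi_d-a|\ge\psi_0(\Phi_0-a)\ge\psi_0(0)$. The central limit theorem gives $\psi_0(0)=\Omega(\sqrt d)$, which proves (10).

Finally, let $G_i(t)=s_i(t)-\beta t$. For a leaf $B$, let $t_i(B)$ be the place of its last element in $\tau_i$. Then
$$\Phi(B)=\sum_iG_i(t_i(B))-\tfrac32\epsilon(B),\qquad\epsilon(B)=O(1).$$
Each $t_i$ is injective, and there are more than $N/9$ leaves. Hence
$$\operatorname{osc}_p(\Phi)\le9\sum_i\operatorname{osc}_p(G_i)+O(1).$$
Since $d=\Theta(\log N)$, the lemma follows from (10). □
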